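# A short convergence proof for the shape Newton method with approximate normal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Sturm's convergence theorem for Newton's method in shape optimisation with approximate normal functions. After a pull-back to the initial domain, the theorem follows from the product rule, the mean value inequality and a geometric series. The proof needs neither the completeness of the Micheletti group nor estimates for a transport of basis functions, and it removes two continuity hypotheses. An example shows that one inequality of the original statement requires the correction of an index.

**Keywords:** shape optimisation, Newton's method, Micheletti group, superlinear convergence

## Introduction

In shape optimisation one looks for a domain $\Omega\subset\mathbf R^d$ at which a given function $J(\Omega)$ is minimal, or at least stationary. Sturm [11] proposed a Newton method for this task whose steps are combinations of $n$ *approximate normal functions*. These are kernel functions centred at boundary points and multiplied by the normals at those points. His main result [11, Theorem 4.2] gives conditions under which the iterates converge in the Micheletti group $\mathcal F$, superlinearly if the limit is stationary.

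Our purpose is to simplify the proof. The original argument treats $\mathcal F$ as a metric space and the basis functions as objects on changing domains. It therefore uses the completeness of $\mathcal F$, a passage from convergence in the metric to convergence in $C^1$, and a transport of basis functions with its derivative and a Lipschitz estimate. It ends with a passage to the limit in the Newton equation, under continuity hypotheses on both shape derivatives.

All of this can be avoided by pulling back to the initial domain. Then $\mathcal F$ is an open subset of one affine space, a Newton step is a line segment, and the basis functions on all domains are the values of $n$ fixed $C^1$ maps. The residual becomes a single continuous map $l:\mathcal F\to\mathbf R^n$. The product rule for $l$ gives the contraction estimate, and continuity gives the assertions about the limit.

Hypothesis (A4) of [11] contains the inverse Hessian of the current iterate, whereas the inequality $|X_{k+1}|\le\kappa_k|X_k|$ asserted there needs that of the next iterate. We treat both versions at once. With the corrected index we obtain every conclusion as stated. With the printed index the same is true, except that this inequality carries a weight, which cannot be omitted. Remark 4.2 compares the statements in detail.

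Working on a reference domain goes back to Murat and Simon [6]. Schmidt and Schulz [8] interpret shape Newton methods as iterations in a linear space of deformations, and we apply this viewpoint to the moving basis as well. Estimating the residual along a step and summing a geometric series is the classical pattern [3], followed by Schulz [9, Theorem 3.1] and by Sturm. Our weight is suggested by the theory of inexact Newton methods [2], where contraction also holds in a weighted norm. The later paper of Paganini and Sturm [7] concerns a different basis.

**Structure of the paper.** Sections 1 to 3 introduce the group, the derivatives and the basis functions, and prove the few facts we need about them. Section 4 contains the theorem and its proof. The Appendix contains the counterexample, which is not used in the proof.

## 1. The Micheletti group

### 1.1 Function space and metric

Vectors carry the Euclidean norm and matrices the operator norm. Let $E=C^1(\overline{\mathbf R}^d,\mathbf R^d)$ be the Banach space of fields $f$ for which $f$ and $\partial f$ are bounded and uniformly continuous, with norm $\|f\|=\|f\|_\infty+\|\partial f\|_\infty$. We use the same norm for scalar and matrix valued functions. By the chain rule,
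$$
\|f\circ(\mathrm{Id}+u)\|\le(1+\|u\|)\,\|f\|\qquad(f,u\in E).\tag{1.1}
$$

The group $\mathcal F$ consists of the bijections $F$ of $\mathbf R^d$ with $F-\mathrm{Id}\in E$ and $F^{-1}-\mathrm{Id}\in E$; see [5] and [1, Chapter 3]. Its metric is
$$
\mathsf d(F,G)=\inf\sum_{j=1}^m\big(\|f_j\|+\|f_j\circ(\mathrm{Id}+f_j)^{-1}\|\big),
$$
where the infimum runs over all factorisations $G\circ F^{-1}=(\mathrm{Id}+f_1)\circ\dots\circ(\mathrm{Id}+f_m)$ in $\mathcal F$.

Let $\|u\|\le q<1$. Then $\mathrm{Id}+u$ is bijective by the contraction principle. Its inverse has the derivative $(I+\partial u)^{-1}\circ(\mathrm{Id}+u)^{-1}$, which is bounded by $1/(1-q)$ and uniformly continuous. Hence $\mathrm{Id}+u\in\mathcal F$, and the factorisation with one factor gives
$$
\mathsf d\big(F,(\mathrm{Id}+u)\circ F\big)\le c_q\|u\|,\qquad c_q:=1+\frac1{1-q}.\tag{1.2}
$$
Since $F+h=(\mathrm{Id}+h\circ F^{-1})\circ F$, the group $\mathcal F$ is open in $\mathrm{Id}+E$. *Continuity and differentiability on $\mathcal F$ will always refer to the norm of $E$.*

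### 1.2 Compositions

The product bound in the next proof is standard; compare [1, p. 127].

**Lemma 1.1.** *Let $\|g_k\|\le q<1$ and $S_k:=\sum_{m\ge k}\|g_m\|<\infty$. Put $F_0=\mathrm{Id}$ and $F_{k+1}=(\mathrm{Id}+g_k)\circ F_k$. Then there is $F_*\in\mathcal F$ with $\|F_k-F_*\|\to0$ and $\mathsf d(F_*,F_k)\le c_qS_k$.*

*Proof.* For $m\ge k$ write $F_m=(\mathrm{Id}+u_{k,m})\circ F_k$. By (1.1),
$$
\|u_{k,m+1}-u_{k,m}\|=\|g_m\circ(\mathrm{Id}+u_{k,m})\|\le(1+\|u_{k,m}\|)\|g_m\|.
$$
Thus $1+\|u_{k,m}\|\le\prod_{j=k}^{m-1}(1+\|g_j\|)\le e^{S_k}$. The increments are therefore summable, and $u_{k,m}\to u_k$ in $E$ with $\|u_k\|\le e^{S_k}-1$. So $F_m$ converges in norm to $F_*:=\mathrm{Id}+u_0$, and $F_*=(\mathrm{Id}+u_m)\circ F_m$ for every $m$. For large $m$ we have $\|u_m\|\le q$. Hence $F_*\in\mathcal F$, and (1.2) gives $\mathsf d(F_*,F_k)\le c_q(S_k+\|u_m\|)$. Let $m\to\infty$. ∎

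**Lemma 1.2.** *Let $\psi$ be a compactly supported $C^2$ function or vector field on $\mathbf R^d$. Then $F\mapsto\psi\circ F$ is continuously differentiable on $\mathrm{Id}+E$ for the norm $\|\cdot\|$, with derivative $h\mapsto(\partial\psi\circ F)h$.*

*Proof.* The map $F\mapsto\partial\psi\circ F$ is continuous for $\|\cdot\|$, because $\partial\psi$ and $\partial^2\psi$ are bounded and uniformly continuous. As the norm is submultiplicative, the claim follows from
$$
\psi\circ(F+h)-\psi\circ F=\Big(\int_0^1\partial\psi\circ(F+th)\,dt\Big)h.\qquad∎
$$

## 2. First and second derivatives

Fix a bounded $C^1$ domain $\omega_0$, and let $J$ be a real function of the sets $\Omega=F(\omega_0)$, $F\in\mathcal F$. We use the notion of differentiability of [11, Definition 2.2], with fields on all of $\mathbf R^d$ as in [11, Theorem 4.2].

**Definition 2.1.** $J$ is *twice differentiable* if the following hold at every $\Omega$ and for all $X,Y\in E$.

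- (a) The quotient $[J((\mathrm{Id}+tW)(\Omega))-J(\Omega)]/t$ has a limit $DJ(\Omega)(X)$ as $t\to0$, $W\to X$. This limit is linear and continuous in $X$.
- (b) The function $\Lambda_\Omega(X,Y):=DJ((\mathrm{Id}+Y)(\Omega))(X\circ(\mathrm{Id}+Y)^{-1})$, defined for small $Y$, is continuous at each point $(X,0)$.
- (c) The quotient $[\Lambda_\Omega(X,tW)-\Lambda_\Omega(X,0)]/t$ has a limit $\mathfrak D^2J(\Omega)(X)(Y)$ as $t\to0$, $W\to Y$. This limit, the *domain Hessian*, is bilinear and continuous.

The *second Euler derivative* is $D^2J(\Omega)(X)(Y):=\frac{d}{dt}\big|_{t=0}DJ((\mathrm{Id}+tY)(\Omega))(X)$.

From now on $J$ is twice differentiable. For $\Omega=F(\omega_0)$ and $w,h\in E$ put
$$
\mathcal J'(F)w:=DJ(\Omega)(w\circ F^{-1}),\qquad
\mathcal J''(F)(w,h):=\mathfrak D^2J(\Omega)(w\circ F^{-1})(h\circ F^{-1}).
$$
Then $\mathcal J'(F+h)w=\Lambda_\Omega(w\circ F^{-1},h\circ F^{-1})$, so (b) says that
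$$
(F,w)\mapsto\mathcal J'(F)w\quad\text{is continuous on }\mathcal F\times E.\tag{2.1}
$$

**Lemma 2.2 (product rule).** *If $t\mapsto w_t\in E$ is differentiable at $0$, then*
$$
\frac d{dt}\Big|_{t=0}\mathcal J'(F+th)w_t=\mathcal J''(F)(w_0,h)+\mathcal J'(F)\dot w_0 .
$$

*Proof.* The difference quotient equals
$$
\frac{\mathcal J'(F+th)w_0-\mathcal J'(F)w_0}{t}+\mathcal J'(F+th)\frac{w_t-w_0}{t}.
$$
Apply (c) to the first term and (2.1) to the second. ∎

Let $X\in C^2_c(\mathbf R^d,\mathbf R^d)$ and $Y\in E$. By Lemma 1.2 we may take $h=Y\circ F$ and $w_t=X\circ(F+th)$. This gives Simon's identity [10]:
$$
D^2J(\Omega)(X)(Y)=\mathfrak D^2J(\Omega)(X)(Y)+DJ(\Omega)(\partial X\,Y).\tag{2.2}
$$

## 3. Approximate normal functions on the initial domain

As in [11], let $\hat\phi(x)=\phi(|x|/\sigma)$ be a fixed compactly supported $C^2$ kernel that is positive definite. The latter means that the matrix $(\hat\phi(y_i-y_j))$ is positive definite whenever the points $y_i$ are distinct.

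Fix distinct points $x_1,\dots,x_n\in\partial\omega_0$ with outer unit normals $\nu^1,\dots,\nu^n$. The outer unit normal of $F(\omega_0)$ at $F(x_i)$ and the associated *approximate normal function* are
$$
\nu_F^i=\frac{\partial F(x_i)^{-\top}\nu^i}{|\partial F(x_i)^{-\top}\nu^i|},\qquad v_F^i(y)=\hat\phi(y-F(x_i))\,\nu_F^i .
$$
We work with the pull-backs $V_i(F):=v_F^i\circ F$.

**Lemma 3.1.** *The maps $V_i:\mathcal F\to E$ are continuously differentiable.*

*Proof.* $V_i(F)$ is the product of $\hat\phi\circ(F-F(x_i))$ and $\nu_F^i$. The first factor is $C^1$ in $F$ by Lemma 1.2, since $F\mapsto F-F(x_i)$ is a continuous affine map of $\mathrm{Id}+E$ into itself. The second is a smooth function of the invertible matrix $\partial F(x_i)$. ∎

## 4. Newton's method

### 4.1 The iteration and the hypotheses

Start with $F_0=\mathrm{Id}$. Given $F_k$, put $\Omega_k=F_k(\omega_0)$, $v_k^i=v_{F_k}^i$ and
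$$
H_k=\big(\mathfrak D^2J(\Omega_k)(v_k^i)(v_k^j)\big)_{i,j},\qquad l_k=\big(DJ(\Omega_k)(v_k^i)\big)_i,\qquad P_kX=\sum_{i=1}^nX^iv_k^i .
$$
Sturm's method is
$$
H_kX_k=-l_k,\qquad g_k=P_kX_k,\qquad F_{k+1}=(\mathrm{Id}+g_k)\circ F_k.\tag{4.1}
$$
Since $\|v_k^i\|=\|\hat\phi\|$, the operators $P_k:\mathbf R^n\to E$ satisfy
$$
\|\hat\phi\|\le\|P_k\|\le\sqrt n\,\|\hat\phi\|.\tag{4.2}
$$

For $s\in[0,1]$ let
$$
T_k^s=\mathrm{Id}+sg_k,\quad F_k^s=T_k^s\circ F_k,\quad \Omega_k^s=F_k^s(\omega_0),\quad v_{k,s}^i=v^i_{F_k^s},\quad w_{k,s}^i=v_{k,s}^i\circ T_k^s .
$$
The hypotheses concern the following quantities, in which the dot denotes $d/ds$:
$$
\begin{aligned}
A_k^i(s)&=D^2J(\Omega_k^s)(v_{k,s}^i)\big(g_k\circ(T_k^s)^{-1}\big),\\
B_k^i(s)&=DJ(\Omega_k^s)\big((\partial w_{k,s}^i(\partial T_k^s)^{-1}g_k)\circ(T_k^s)^{-1}\big),\\
R_k^i(s)&=DJ(\Omega_k^s)\big(\dot w_{k,s}^i\circ(T_k^s)^{-1}\big).
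\end{aligned}
$$
With constants $\beta,L>0$, $\tilde q\in(0,1)$ and numbers $p_k\in[0,\tilde q]$, they require for all $k$, $i$ and $s$:

- **(A1)** $H_k$ is invertible and $\beta_k:=\|H_k^{-1}\|\le\beta$.
- **(A2)** $|A_k^i(s)-A_k^i(0)|\le L\|g_k\|^2$.
- **(A3)** $|B_k^i(s)-B_k^i(0)|\le L\|g_k\|^2$.
- **(A4)** $\gamma_k\|P_k\|\sum_i|R_k^i(s)|\le p_k\|g_k\|$.

We allow either of two choices of $\gamma_k$, each with its own weights $\tau_k$:
$$
\text{corrected index: }\ \gamma_k=\beta_{k+1},\ \ \tau_k=1;\qquad\quad
\text{printed index: }\ \gamma_k=\beta_k,\ \ \tau_k=\beta_k/\beta_0 .
$$
In both cases $\tau_0=1$, $\tau:=\sup_k\tau_k<\infty$ and $\beta_{k+1}/\tau_{k+1}=\gamma_k/\tau_k$.

### 4.2 Convergence of the iteration

**Theorem 4.1** (Sturm [11, Theorem 4.2]). *Assume that $\|g_k\|<q<1$ for all $k$ and that (A1)–(A4) hold. Put $c=2n^{3/2}L\beta\tau\|\hat\phi\|^2$.*

*(i) With $\kappa_k:=p_k+c|X_k|$ we have*
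$$
\frac{|X_{k+1}|}{\tau_{k+1}}\le\kappa_k\,\frac{|X_k|}{\tau_k}\qquad(k\ge0).\tag{4.3}
$$
*If $\theta:=\tilde q+c|X_0|<1$, then $|X_k|\le\tau\theta^k|X_0|\to0$.*

*(ii) If $\theta<1$, there are $F_*\in\mathcal F$ and $\alpha\in(0,1)$ such that*
$$
\mathsf d(F_*,F_k)\le5\|g_0\|\frac{\alpha^k}{1-\alpha}\qquad(k\ge0).\tag{4.4}
$$
*The domain $\Omega_*=F_*(\omega_0)$ satisfies $DJ(\Omega_*)(v^i_{F_*})=0$ for $i=1,\dots,n$. If $DJ(\Omega_*)=0$, then the smallest numbers $p_k$ admissible in (A4) tend to zero, so do the corresponding $\kappa_k$, and $X_k\to0$ superlinearly.*

*Proof.* Define $l:\mathcal F\to\mathbf R^n$ by $l^i(F)=\mathcal J'(F)V_i(F)$. This map is continuous by (2.1) and Lemma 3.1, and $l(F_k)=l_k$. The $k$th step is the segment
$$
F_k^s=F_k+sh_k,\qquad h_k=g_k\circ F_k=\sum_jX_k^jV_j(F_k).
$$
Along this segment the product rule gives
$$
\frac d{ds}\,l^i(F_k^s)=\mathcal J''(F_k^s)\big(V_i(F_k^s),h_k\big)+\mathcal J'(F_k^s)\big(V_i'(F_k^s)h_k\big).\tag{4.5}
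$$
The second term is $R_k^i(s)$, because $w_{k,s}^i=V_i(F_k^s)\circ F_k^{-1}$. The first is $A_k^i(s)-B_k^i(s)$ by (2.2), because the field in $B_k^i(s)$ equals $\partial v_{k,s}^i\,(g_k\circ(T_k^s)^{-1})$. At $s=0$ the first term is $(H_kX_k)^i=-l_k^i$, and by (A2) and (A3) it stays within $2L\|g_k\|^2$ of this value.

The function $s\mapsto l(F_k^s)-(1-s)l_k$ runs from $0$ to $l_{k+1}$. The mean value inequality therefore yields
$$
|l_{k+1}|\le\rho_k+2\sqrt n\,L\|g_k\|^2,\qquad\rho_k:=\sup_s\sum_i|R_k^i(s)|.\tag{4.6}
$$

(i) Put $y_k=\|g_k\|/(\tau_k\|P_k\|)$, so that $y_k\le|X_k|/\tau_k$. Insert (4.6) into $|X_{k+1}|\le\beta_{k+1}|l_{k+1}|$. Using (A4) for the first term and $\|P_k\|\|g_k\|\le n\|\hat\phi\|^2|X_k|$ for the second, we obtain
$$
y_{k+1}\le\frac{|X_{k+1}|}{\tau_{k+1}}\le\frac{\gamma_k}{\tau_k}|l_{k+1}|\le\Big(p_k+\frac c\tau|X_k|\Big)y_k .
$$
This proves (4.3). Now let $\theta<1$. The bracket is at most $\theta$ as long as $|X_k|\le\tau|X_0|$. By induction, $|X_k|\le\tau_k\theta^k|X_0|$ and $y_k\le\theta^ky_0$ for all $k$.

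(ii) The last bound and (4.2) give $\|g_k\|\le\tau\sqrt n\,\theta^k\|g_0\|$. By Lemma 1.1, $F_k$ converges in norm to some $F_*\in\mathcal F$, and
$$
\mathsf d(F_*,F_k)\le c_q\tau\sqrt n\,\|g_0\|\frac{\theta^k}{1-\theta}.
$$
Hence (4.4) holds for every $\alpha\in[\theta,1)$ with $c_q\tau\sqrt n\,(1-\alpha)\le5(1-\theta)$.

Expanding $h_k$ in the second term of (4.5), we find
$$
R_k^i(s)=\sum_je_{ij}(F_k^s,F_k)X_k^j,\qquad e_{ij}(F,G):=\mathcal J'(F)\big(V_i'(F)V_j(G)\big).
$$
The functions $e_{ij}$ are continuous, and $F_k^s\to F_*$ uniformly in $s$. Thus $\rho_k=O(|X_k|)$, and (4.6) gives $l(F_*)=\lim l_k=0$. This says that $DJ(\Omega_*)(v_{F_*}^i)=0$ for all $i$.

If $DJ(\Omega_*)=0$, then $e_{ij}(F_*,F_*)=0$ and so $\rho_k=o(|X_k|)$. By (4.6),
$$
|X_{k+1}|\le\beta|l_{k+1}|=o(|X_k|).
$$
The smallest admissible $p_k$ is $\gamma_k\|P_k\|\rho_k/\|g_k\|$, or $0$ if $g_k=0$. It tends to zero provided that $|X_k|=O(\|g_k\|)$. To see this bound, write
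$$
g_k(F_k(x_j))=\sum_i\hat\phi\big(F_k(x_j)-F_k(x_i)\big)\,X_k^i\nu^i_{F_k}.
$$
The kernel matrices in this system converge to a positive definite matrix, so their inverses are bounded. Since the normals have length one, the bound follows. ∎

**Remark 4.2 (comparison with the printed statement).**

1. With the corrected index, (4.3) is the inequality $|X_{k+1}|\le\kappa_k|X_k|$ of [11]. With the printed index that inequality can fail; see the Appendix.
2. In [11], (A2) is printed with $w_{k,s}^i$, written $\mathfrak v_k^{i,s}$, in place of $v^i_{k,s}$, written $\mathfrak v_{k,s}^i$. The term that (A2) has to bound is derived there with $\mathfrak v_{k,s}^i$, and the symbol changes between two consecutive displays. We have corrected this misprint.
3. The number $\alpha<1$ is not defined in [11]. The proof there uses $\|g_k\|\le\alpha^k\|g_0\|$ and takes $q=1/2$. In that situation Lemma 1.1 gives (4.4) with the same $\alpha$ and with $3$ in place of $5$.
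4. Since (A4) remains true with $p_k\equiv\tilde q$, the assertion $p_k\to0$ has to refer to a suitable choice of $p_k$.
5. For the assertions about $\Omega_*$, [11] also assumes that $DJ$ and $\mathfrak D^2J$ are continuous at $F_*$ in operator norm. Neither assumption was used above.
6. The Newton equation also appears in [11] in a variational form whose matrix is $H_k^\top$. This is the same equation. By (c), the first partial derivatives of $(s,t)\mapsto J((\mathrm{Id}+sX+tY)(\Omega))$ are differentiable at the origin. Under this condition the mixed derivatives agree, by Young's theorem [4, (8.12.2)].

## Conclusion

Seen from the initial domain, Sturm's method is a Newton method for $l(F)=0$ that omits the second term of (4.5). Hypotheses (A2) and (A3) control the variation of the retained term, and (A4) controls the omitted one. At the limit the omitted term is the matrix $(e_{ij}(F_*,F_*))$, and the proof gives superlinear convergence whenever this matrix vanishes.

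## Appendix

**Proposition A.1.** *There is an example with $d=n=1$ and $\|g_k\|<1/2$ that satisfies (A1), both forms of (A2) from Remark 4.2, (A3), and (A4) with the printed index, but for which no constant $c$ gives $|X_{k+1}|\le(p_k+c|X_k|)|X_k|$ for all $k$.*

*Proof.* We prescribe the iterates and then construct $J$.

*The iterates.* Take Wendland's kernel $\hat\phi(x)=(1-|x|)_+^4(4|x|+1)$, which is $C^2$ and positive definite [12, Chapter 9]. Let $\omega_0=(a_0,b_0)=(0,\frac12)$ and $x_1=\frac12$. We identify an interval $(a,b)$ with a point of the plane. For $0<\varepsilon\le\frac18$ put
$$
X_k=\frac{\varepsilon2^{-k}}{k+1},\qquad m_k=\hat\phi(b_k-a_k),\qquad(a_{k+1},b_{k+1})=(a_k,b_k)+X_k(m_k,1).
$$
Call the segment between these two points *edge $k$*. The constants in $O(\cdot)$ below are independent of $k$, $s$ and $\varepsilon$.

The $b_k$ increase to some $b_*$. The lengths $b_k-a_k$ increase to some $\lambda\in[\frac12,\frac34]$ and differ from it by at most $2X_k$. The number $\mu=-\hat\phi'(\lambda)(1-\hat\phi(\lambda))$ has a positive lower bound independent of $\varepsilon$. By the mean value theorem,
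$$
\eta_k:=\frac{m_{k-1}-m_k}{X_k}=\mu\frac{X_{k-1}}{X_k}+O(X_k)\qquad(k\ge1).\tag{A.1}
$$
Put $\eta_0=\eta_1$. The $\eta_k$ are positive and tend to $2\mu$.

*The shape function.* Let $G$ be the continuous function with $G(b_{k+1})=-m_k$ for $k\ge0$ that has slope $\eta_0$ on $(-\infty,b_1]$, slope $\eta_k$ on $[b_k,b_{k+1}]$ and slope $2\mu$ on $[b_*,\infty)$. It is differentiable away from the points $b_k$, $k\ge2$.

To remove these corners, choose $\chi\in C_c^\infty(-2,2)$ equal to $1$ near $[-1,1]$. For $k\ge2$ put
$$
t=b-b_k,\qquad z=\frac{a-a_k-m_{k-1}t}{m_k-m_{k-1}},\qquad
r_k(a,b)=\frac{\eta_k-\eta_{k-1}}2\,\chi\Big(\frac{2t}{\delta_k}\Big)\Big(\chi\Big(\frac z{\delta_k}\Big)z^2-t_+^2\Big).
$$
Here $0<\delta_k<X_k/2$ is chosen so small that $|r_k|+|\nabla r_k|\le X_k^2$ everywhere. Define
$$
J((a,b))=f(a,b):=a+\int_0^bG+\sum_{k\ge2}r_k(a,b).
$$
The $r_k$ are supported in the disjoint strips $|b-b_k|\le\delta_k$, and the term $t_+^2$ cancels the corner of $G$ at $b_k$. Thus $f$ is smooth for $b\ne b_*$. On the $k$th strip $b_*-b\ge X_k/2$, so $\sum r_k$ and its gradient are $O((b_*-b)^2)$. Hence $f$ is twice differentiable on the whole plane, and $J$ satisfies Definition 2.1.

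*The hypotheses.* In the definition of $r_k$ we have $z=0$ on edge $k-1$ and $z=t$ on edge $k$. On edge $k$, where $t=sX_k$, it follows that
$$
\nabla f=(1,G(b))+\zeta_k(t)\,(1,-m_k),\qquad\zeta_k(t)=\frac{\eta_k-\eta_{k-1}}{m_k-m_{k-1}}\;t\,\chi\Big(\frac{2t}{\delta_k}\Big),
$$
with $\zeta_0=\zeta_1=0$. After decreasing $\delta_k$ we may assume $|\zeta_k|+|t\zeta_k'|\le X_k$.

Let $(a,b)$ lie on edge $k$, let $u\in E$, and let $Y\in E$ have the endpoint values $X_k(m_k,1)$. Then
$$
\begin{aligned}
DJ((a,b))(u)&=\nabla f\cdot(u(a),u(b)),\\
\mathfrak D^2J((a,b))(u)(Y)&=X_k\big[\eta_ku(b)+\zeta_k'(t)\,(u(a)-m_ku(b))\big].
\end{aligned}\tag{A.2}
$$
The basis function of $(a_k,b_k)$ has endpoint values $(m_k,1)$. Hence $H_k=\eta_k$ and $l_k=m_k+G(b_k)=-\eta_kX_k$. So (4.1) produces the prescribed iterates, and (A1) holds.

Now take $Y=g_k\circ(T_k^s)^{-1}$, and let $u$ be $v^1_{k,s}$ or $w^1_{k,s}$. The values of $u$ and $u'$ at the endpoints of $\Omega_k^s$ differ by $O(t)$ from their values at $s=0$. Along the edge, $\nabla f$ is bounded and varies by $O(X_k)$. By (A.2), both $\mathfrak D^2J(\Omega_k^s)(u)(Y)$ and $DJ(\Omega_k^s)(u'Y)$ vary by $O(X_k^2)$. Since $\|g_k\|=\|\hat\phi\|X_k$, this gives (A3) and, by (2.2), both forms of (A2).

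Finally, $w^1_{k,s}(b_k)=1$ and $w^1_{k,s}(a_k)=\hat\phi(b_k-a_k+s(1-m_k)X_k)$. Therefore $R^1_k(s)=-\mu X_k+O(X_k^2)$. By (A.1), the smallest numbers admissible in (A4) with the printed index are
$$
p_k=\frac{\mu+O(X_k)}{\eta_k}=\frac{X_k}{X_{k-1}}+O(X_k)\quad(k\ge1),\qquad p_0=\frac14+O(\varepsilon).
$$
For small $\varepsilon$ we have $p_k\le\frac34$ and $\|g_k\|<\frac12$ for all $k$. However,
$$
\frac{X_{k+1}}{X_k}-p_k=\frac1{2(k+1)(k+2)}+O(X_k)\qquad(k\ge1),
$$
and for any fixed $c$ this exceeds $cX_k$ when $k$ is large. ∎

## References

[1] M. C. Delfour and J.-P. Zolésio. *Shapes and Geometries*. Second edition, SIAM, 2011.

[2] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982), 400–408.

[3] P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

[4] J. Dieudonné. *Foundations of Modern Analysis*. Academic Press, 1960.

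[5] A. M. Micheletti. Metrica per famiglie di domini limitati e proprietà generiche degli autovalori. *Ann. Scuola Norm. Sup. Pisa* (3) 26 (1972), 683–694.

[6] F. Murat and J. Simon. *Sur le contrôle par un domaine géométrique*. Report 76015, Université Paris VI, 1976.

[7] A. Paganini and K. Sturm. Weakly-normal basis vector fields in RKHS with an application to shape Newton methods. arXiv:1705.08463, 2017.

[8] S. Schmidt and V. H. Schulz. A linear view on shape optimization. arXiv:2203.07175, 2022.

[9] V. H. Schulz. A Riemannian view on shape optimization. *Found. Comput. Math.* 14 (2014), 483–501. Theorem numbering as in arXiv:1203.1493.

[10] J. Simon. Second variations for domain optimization problems. In *Control and Estimation of Distributed Parameter Systems*, Internat. Ser. Numer. Math. 91, Birkhäuser, 1989, 361–378.

[11] K. Sturm. Convergence of Newton's method in shape optimisation via approximate normal functions. arXiv:1608.02699, 2016.

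[12] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
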